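\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, enumerate, fullpage}
\usepackage[ruled, linesnumbered]{algorithm2e}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\loss}{\mathrm{Loss}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of consistent polynomial-time graph matching\\ for Lipschitz graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang showed in 2018 that two networks drawn from a common Lipschitz graphon can be matched consistently, in polynomial time and without seeds. That proof relies on graphon estimation theory and on the concentration of empirical Wasserstein distances. We give a short, self-contained proof that needs neither. If the node list is cut into short runs, one run will by chance have increasing and evenly spread latent positions. A linear assignment against this run, on the raw adjacency matrix, then effectively sorts the whole network. The argument also improves the error bound from $(\log\log n/\log n)^{1/2}$ to $\log\log n/\log n$. Its one lemma, combined with the known error bound for neighborhood smoothing, gives the consistency and rate of Zhang's original estimator as well.
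\end{abstract}

\section{Introduction}

Graph matching asks for a permutation matrix $P$ that nearly attains
\begin{equation}
\min_{P}\|PW^{(1)}P^T-W^{(2)}\|_F,
\label{eq:problem}
\end{equation}
where $W^{(1)}$ and $W^{(2)}$ are the $n\times n$ edge probability matrices of two networks. In the statistical version of \eqref{eq:problem}, only the adjacency matrices are observed. The problem is called unseeded when no pair of corresponding nodes is supplied.

Many positive results need special structure. Under a stochastic block model with a few well-separated communities, one can recover the communities and try every way of pairing them. Low-rank models can be matched through their spectral embeddings \citep{zhang2018lowrank}. Algorithms for correlated random graphs, such as that of \citet{ding2021}, exploit dependence between the edges of the two networks. A general graphon model offers none of these features.

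For worst-case inputs, \citet{arora2002} guess the images of a small sample of nodes, which makes the quadratic objective approximately linear. They obtain additive error $\varepsilon n^2$ in edit distance in time $n^{O(\varepsilon^{-2}\log n)}$. \citet{dahan2026} replace the factor $\log n$ in the exponent by the VC dimension of the graphs. Neither time bound is polynomial when $\varepsilon\to0$, as consistency requires.

\citet{zhang2018} obtained consistency in polynomial time for every Lipschitz graphon, and we know of no other proof of this result. The method denoises each network by neighborhood smoothing \citep{zhang2017}, clusters its nodes around $d\asymp\log n/\log\log n$ random seeds, and tries all $d!$ pairings of the clusters. The analysis compares each estimated clustering with an oracle clustering, each oracle clustering with a block matrix built from the seeds, and finally the two block matrices. It controls three optimal couplings by Wasserstein concentration \citep{fournier2015} and arrives at an error of order $d^{-1/2}$.

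We compare each network directly with one fixed matrix, the graphon evaluated on a regular grid. Two observations then remove the outside theory. First, an almost perfectly spaced list of $d$ seeds occurs with probability $d^{-d}$, so a scan of the node list will meet one. Second, maximizing inner products in place of minimizing distances makes graphon estimation unnecessary. The result is Theorem~\ref{thm:main}, with error of order $d^{-1}$. Since the statement in \citet{zhang2018} concerns a particular estimator, we also prove it for that estimator, in Theorem~\ref{thm:original}.

Several ingredients are borrowed. The assignment against repeated seed columns, and the use of symmetry to pass from permuted columns to a fully permuted matrix, come from \citet{zhang2018}. Trying many seed lists and keeping the best outcome is in the spirit of \citet{arora2002}. Common-neighbor counts serve as estimates of inner products in \citet{zhang2017}. Controlling block averages by sums over rectangles is standard in the theory of the cut norm \citep{frieze1999}. We prove what we use of these ideas below.

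\section{Set up}
\label{sec:setup}

The model is that of \citet{zhang2018}. Let $f:[0,1]^2\to[0,1]$ be symmetric and satisfy
\begin{equation}
|f(x,y)-f(x',y')|\le L(|x-x'|+|y-y'|).
\label{eq:lip}
\end{equation}
For $\ell=1,2$, network $\ell$ has independent Uniform$(0,1)$ latent positions $\xi^{(\ell)}_1,\dots,\xi^{(\ell)}_n$ and probability matrix $W^{(\ell)}_{ij}=f(\xi^{(\ell)}_i,\xi^{(\ell)}_j)$. Its adjacency matrix $A^{(\ell)}$ is symmetric. Given $W^{(\ell)}$, the entries $A^{(\ell)}_{ij}$ with $i\le j$ are independent Bernoulli$(W^{(\ell)}_{ij})$. The two networks may depend on each other arbitrarily, through both their positions and their edges. A matching is judged by
$$
\loss(\widehat P)=\frac1n\big\|\widehat PW^{(1)}\widehat P^T-W^{(2)}\big\|_F,
$$
and an estimator is consistent if its loss tends to $0$ in probability.

For $n\times n$ matrices we use the normalized inner product $\langle X,Y\rangle=n^{-2}\sum_{i,j}X_{ij}Y_{ij}$ and its norm $\|X\|=n^{-1}\|X\|_F$. Let $[n]=\{1,\dots,n\}$. For maps $s,t:[n]\to[n]$, the matrix $X_{s,t}$ has entries $X_{s(i)t(j)}$, and $X_{\cdot,t}$ has entries $X_{i\,t(j)}$. Two permutations $\pi,\sigma$ of $[n]$ define a matching that sends node $\pi(i)$ of network 1 to node $\sigma(i)$ of network 2. Its loss is
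$$
\loss(\pi,\sigma)=\big\|W^{(1)}_{\pi,\pi}-W^{(2)}_{\sigma,\sigma}\big\|.
$$

Given $d\le n$, the map $b(i)=\lceil di/n\rceil$ divides $[n]$ into $d$ consecutive blocks, and hence divides a matrix into $d^2$ rectangles. Let $\overline X$ be obtained by replacing each entry of $X$ with the average over its rectangle. The map $X\mapsto\overline X$ is an orthogonal projection.

\section{Our method}
\label{sec:method}

Call a list of $d$ nodes a \emph{ruler} if, for each $a$, the latent position of its $a$-th node lies in $((a-1)/d,\,a/d]$. Given a ruler, we can order the network by filling block $a$ with nodes whose columns resemble that of the $a$-th ruler node. This need not recover the latent order, which is not identifiable, but it produces nearly the same probability matrix.

We cannot recognize a ruler, so we try many runs of $d$ consecutive nodes. Each run gives a candidate ordering of its network, and we keep the pair of candidates that agree best.

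\medskip
\begin{algorithm}[H]
\caption{Matching by scanning for a ruler}
\label{alg:main}
\KwIn{Adjacency matrices $A^{(1)},A^{(2)}$.}
\KwOut{A matching $\widehat P$. Ties are broken arbitrarily.}
Let $d$ be the largest integer with $d^{d}\le n^{1/3}$, and let $K=\lfloor\sqrt n\rfloor$. For $k\in[K]$, put $s_k(i)=(k-1)d+b(i)$\;
For each $\ell\in\{1,2\}$ and $k\in[K]$, find a permutation $\pi=\pi^{(\ell)}_k$ maximizing
$\big\langle A^{(\ell)}_{\cdot,\pi},\,A^{(\ell)}_{\cdot,s_k}\big\rangle$\;
Among the $K^2$ pairs $(\pi,\sigma)=(\pi^{(1)}_k,\pi^{(2)}_{k'})$, find a pair $(\widehat\pi,\widehat\sigma)$ maximizing
$\Big\langle \overline{A^{(1)}_{\pi,\pi}},\,\overline{A^{(2)}_{\sigma,\sigma}}\Big\rangle$, and return the matching it defines\;
\end{algorithm}
\medskip

Here $Kd\le n$ and $d\sim\log n/(3\log\log n)$. The algorithm does not use $L$.

The running time is polynomial. Since
\begin{equation}
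\langle A_{\cdot,\pi},A_{\cdot,s}\rangle=\frac1{n^2}\sum_{i=1}^n(A^2)_{\pi(i)s(i)},
\label{eq:linear}
\end{equation}
Step 2 consists of $2K$ linear assignment problems. Each sends $n$ nodes to only $d$ blocks, so it is a minimum-cost flow problem of value $n$ with $O(nd)$ arcs. Successive shortest paths solve it in time $O(n^2d\log n)$ \citep{edmonds1972}. Step 3 costs $O(Kn^2+K^2d^2)$. The total is $O(n^3)$, dominated by squaring the adjacency matrices.

For comparison, here is the estimator $\widehat P_Z$ of \citet[Algorithm 1]{zhang2018} in our notation. It takes a parameter $d$ dividing $n$.
\begin{enumerate}[(Z1)]
\item Compute the neighborhood smoothing estimates $\widehat W^{(1)},\widehat W^{(2)}$.
\item In each network, draw $d$ distinct seed nodes uniformly at random. Let $t_\ell(i)$ be the $b(i)$-th seed of network $\ell$. Find a permutation $\rho=\rho_\ell$ minimizing $\|\widehat W^{(\ell)}_{\cdot,\rho}-\widehat W^{(\ell)}_{\cdot,t_\ell}\|$.
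\item Let $\mathcal Q$ be the group of the $d!$ permutations of $[n]$ that move whole blocks and preserve the order within each. Find $q=\widehat q\in\mathcal Q$ minimizing $\|\widehat W^{(1)}_{\rho_1q,\rho_1q}-\widehat W^{(2)}_{\rho_2,\rho_2}\|$, and return the matching defined by $(\rho_1\widehat q,\rho_2)$.
\end{enumerate}
Products of maps denote composition. When $d\nmid n$, this estimator first discards $n\bmod d$ random nodes from each network. Matching those nodes arbitrarily adds at most $\sqrt{2d/n}$ to the loss.

\section{Proof of consistency}
\label{sec:proof}

We prove the following two statements under the model of Section~\ref{sec:setup}.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $L$, such that for all sufficiently large $n$ the output of Algorithm~\ref{alg:main} satisfies
$$
\loss(\widehat P)\le C\,\frac{\log\log n}{\log n}
$$
with probability at least $1-(\log n)^2/n$.
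\end{theorem}

\begin{theorem}[\citealp{zhang2018}]
\label{thm:original}
We have $\loss(\widehat P_Z)=O_P\big(d^{-1/2}+(\log n/n)^{1/4}\big)$. In particular, for $d\asymp\log n/\log\log n$, the estimator $\widehat P_Z$ is consistent and has loss $O_P(d^{-1/2})$.
\end{theorem}

We drop the index $\ell$ when discussing a single network. Let $\tau$ be the permutation that sorts its latent positions increasingly. Define the matrix $G$ and, for any map $s:[n]\to[n]$, the number $\Delta(s)\ge0$ by
$$
G_{ij}=f(i/n,\,j/n),\qquad \Delta(s)^2=\frac1n\sum_{i=1}^n\big(\xi_{s(i)}-i/n\big)^2 .
$$
The matrix $G$ is the same for both networks.

\begin{lemma}
\label{lem:sort}
Suppose that $\Delta(s),\Delta(\tau)\le\delta$, and that a permutation $\pi$ satisfies
$\|W_{\cdot,\pi}-W_{\cdot,s}\|\le\|W_{\cdot,\tau}-W_{\cdot,s}\|+\varepsilon$. Then
$\|W_{\pi,\pi}-G\|\le10L\delta+2\varepsilon$.
\end{lemma}

\begin{proof}
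By \eqref{eq:lip}, both $\|W_{\cdot,\tau}-W_{\cdot,s}\|$ and $\|W_{\tau,\tau}-G\|$ are at most $2L\delta$. Hence $\|W_{\cdot,\pi}-W_{\cdot,\tau}\|\le4L\delta+\varepsilon$. In the bound
$$
\|W_{\pi,\pi}-G\|\le\|W_{\pi,\pi}-W_{\pi,\tau}\|+\|W_{\pi,\tau}-W_{\tau,\tau}\|+\|W_{\tau,\tau}-G\|,
$$
the first two terms on the right both equal $\|W_{\cdot,\pi}-W_{\cdot,\tau}\|$. Indeed, $W$ is symmetric, and the norm is unchanged by transposing or by permuting rows.
\end{proof}

The $a$-th smallest of $m$ independent uniform variables, $U_{(a)}$, has the Beta$(a,m+1-a)$ law, with mean $a/(m+1)$ and variance at most $1/(4m)$. For $x\in(0,1]$ we have $|\lceil mx\rceil-(m+1)x|\le1$, so
\begin{equation}
\ep\big(U_{(\lceil mx\rceil)}-x\big)^2\le\frac1{4m}+\frac1{(m+1)^2}\le\frac1{2m}.
\label{eq:order}
\end{equation}
In particular, $\ep\Delta(\tau)^2\le1/(2n)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
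With probability $1-O(d^2/n)$, both networks have the following properties:
\begin{enumerate}[(a)]
\item $\Delta(\tau)\le1/d$, and $\Delta(s_k)\le1/d$ for some $k\in[K]$;
\item $|(A^2-W^2)_{ij}|\le n^{2/3}$ for all $i\ne j$;
\item $\big|\sum_{i\in S,\,j\in T}(A-W)_{ij}\big|\le n^{5/3}$ for all $S,T\subseteq[n]$.
\end{enumerate}
The first part of (a) follows from Markov's inequality. The second holds if some run $(k-1)d+1,\dots,kd$ is a ruler. The $K$ runs are independent and each is a ruler with probability $d^{-d}\ge n^{-1/3}$, so all fail with probability at most $\exp(-Kn^{-1/3})$.

For (b) and (c), condition on $W$ and set aside the terms involving diagonal entries, which contribute at most $2$ and $n$, respectively. What remains is a sum of independent centered terms. In (b) there are fewer than $n$, each with range at most $1$. In (c) there are fewer than $n^2/2$, each with range at most $2$. By Hoeffding's inequality and a union bound, the failure probabilities are at most $n^2\exp\{-2(n^{2/3}-2)^2/n\}$ and $2\cdot4^n\exp\{-(n^{2/3}-1)^2\}$. From now on assume (a)--(c). Implied constants depend only on $L$.

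\smallskip
\emph{Each network has a good candidate.} Take $s=s_k$ from (a). Any permutation $\pi$ has $\pi(i)=s(i)$ for at most $d$ indices $i$. So \eqref{eq:linear} and (b) give
$$
\big|\langle A_{\cdot,\pi},A_{\cdot,s}\rangle-\langle W_{\cdot,\pi},W_{\cdot,s}\rangle\big|\le n^{-1/3}+d/n\le2n^{-1/3}.
$$
As $\|W_{\cdot,\pi}\|$ does not depend on $\pi$, the candidate $\pi_k$ minimizes $\|W_{\cdot,\pi}-W_{\cdot,s}\|^2$ to within $8n^{-1/3}$. Lemma~\ref{lem:sort}, with $\delta=1/d$ and $\varepsilon=3n^{-1/6}$, yields
\begin{equation}
\|W_{\pi_k,\pi_k}-G\|=O(1/d).
\label{eq:good}
\end{equation}

\emph{The selected pair has small loss.} For permutations $\pi,\sigma$, write $X=W^{(1)}_{\pi,\pi}$ and $Y=W^{(2)}_{\sigma,\sigma}$. Because averaging is an orthogonal projection,
$$
D(\pi,\sigma):=\|X-\overline X\|^2+\|\overline X-Y\|^2=\|W^{(1)}\|^2+\|W^{(2)}\|^2-2\langle\overline X,\overline Y\rangle .
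$$
The score in Step 3 differs from $\langle\overline X,\overline Y\rangle$ by
$$
\Big\langle A^{(1)}_{\pi,\pi}-X,\ \overline{A^{(2)}_{\sigma,\sigma}}\Big\rangle+\Big\langle\overline X,\ A^{(2)}_{\sigma,\sigma}-Y\Big\rangle .
$$
Each averaged matrix equals a constant in $[0,1]$ on each of the $d^2$ rectangles, so by (c) this difference is at most $2d^2n^{-1/3}$ in absolute value. Thus $(\widehat\pi,\widehat\sigma)$ minimizes $D$ over the candidate pairs to within $8d^2n^{-1/3}=o(d^{-2})$.

For the pair supplied by \eqref{eq:good}, both $X$ and $Y$ are within $O(1/d)$ of $G$. So is $\overline X$, since $\|\overline X-\overline G\|\le\|X-G\|$ and $\|\overline G-G\|\le2L/d$. That pair therefore has $D=O(d^{-2})$, and by the triangle inequality
\[
\loss(\widehat\pi,\widehat\sigma)^2\le2D(\widehat\pi,\widehat\sigma)=O(d^{-2}).\qedhere
\]
\end{proof}

This completes the proof that consistent matching is possible in polynomial time.

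The estimator $\widehat P_Z$ calls neighborhood smoothing, so its analysis needs one fact about that routine \citep[Corollary 1 and the remark following it]{zhang2017}. Under \eqref{eq:lip}, with bandwidth $c(\log n/n)^{1/2}$ for a fixed $c\in(0,1]$, there are constants $C_1,C_2>0$ such that the estimate, symmetrized or not, satisfies
\begin{equation}
\pr\big\{\|\widehat W-W\|^2\ge C_1(\log n/n)^{1/2}\big\}\le n^{-C_2}.
\label{eq:ns}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Choose $q_\ell\in\mathcal Q$ so that $t_\ell q_\ell$ lists the seeds in increasing latent order. Taking maxima over both networks, put
$$
\delta=\max\{\Delta(\tau),\,\Delta(tq)\},\qquad
\gamma=\max\big\{\|\widehat W-W\|,\,\|(\widehat W-W)_{\cdot,t}\|\big\}.
$$
The seed positions in each network are $d$ independent uniform variables, so \eqref{eq:order} gives $\delta=O_P(d^{-1/2})$. The mean of $\|(\widehat W-W)_{\cdot,t}\|^2$ over the choice of seeds is $\|\widehat W-W\|^2$, so \eqref{eq:ns} gives $\gamma=O_P((\log n/n)^{1/4})$.

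In each network, permuting the columns in (Z2) by $q$ shows that $\pi=\rho q$ minimizes $\|\widehat W_{\cdot,\pi}-\widehat W_{\cdot,tq}\|$. Replacing $\widehat W$ by $W$ changes this objective by at most $2\gamma$. Lemma~\ref{lem:sort} therefore applies to both networks with $s=tq$ and $\varepsilon=4\gamma$, and
$$
\loss(\rho_1q_1q_2^{-1},\rho_2)=\loss(\rho_1q_1,\rho_2q_2)\le20L\delta+16\gamma .
$$
Now $q_1q_2^{-1}\in\mathcal Q$, and the objective in (Z3) is always within $2\gamma$ of the loss. Hence $\loss(\widehat P_Z)\le20(L\delta+\gamma)$.
\end{proof}

\section{Discussions}

The two rates differ because of the seeds. The sorted positions of $d$ random seeds deviate from a regular grid by order $d^{-1/2}$, while a ruler deviates by at most $d^{-1}$. Scanning for a ruler takes about $d^d$ trials, which on a logarithmic scale is the same as the $d!$ trials spent on ordering random seeds. For random seeds, $\sqrt d$ times the deviation is bounded in probability but has an unbounded limit law. This is why we read the high-probability bounds in \citet{zhang2018} in the $O_P$ sense.

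The proof of Theorem~\ref{thm:main} uses smoothness only to bound $\|W_{\cdot,\tau}-W_{\cdot,s}\|$, $\|W_{\tau,\tau}-G\|$ and $\|\overline G-G\|$. If $f$ is H\"older continuous with exponent $\alpha\in(0,1]$, Jensen's inequality makes all three $O(d^{-\alpha})$, and the same algorithm has loss $O(d^{-\alpha})$ with the same probability. The proof does not use the distribution of the diagonal of $A$, so it also covers networks without self-loops. If the node labels have been shuffled in a way that depends on the data, a uniformly random relabeling restores the model. The proof of Theorem~\ref{thm:original} uses only the Frobenius error of $\widehat W$, whereas the original analysis uses a bound on every column. Any estimator with $\|\widehat W-W\|\to0$ in probability can therefore replace (Z1) without losing consistency.

These results are asymptotic. In Algorithm~\ref{alg:main}, even $d=3$ requires $n\ge3^9$, so we do not propose it as a practical method. We also do not know whether the rate $\log\log n/\log n$ can be improved in polynomial time.

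\end{document}
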